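\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cA{\mathcal A}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cJ{\mathcal J}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cR{\mathcal R}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\P{\mathsf P}
\def\E{\mathsf E}
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\ud{\mathrm d}
\def\eps{\varepsilon}
\def\RdT{{\R^{d+1}_{0,T}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Stopper vs.\ singular controller games with non-Lipschitz diffusions]{Stopper vs.\ singular controller games\\ with degenerate non-Lipschitz diffusions}
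\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stopper and a singular controller play a finite-horizon zero-sum game on a possibly degenerate diffusion in $\R^d$. Bovo, De Angelis and Palczewski treated this game for Lipschitz coefficients. We allow any continuous drift and any diffusion matrix whose local modulus of continuity satisfies $\liminf_{\eps\to0}\omega(\eps)^2/\eps=0$, both of linear growth. For $d=1$ the Yamada--Watanabe condition on $\omega$ suffices. The state equation may then have many solutions. The payoffs are continuous, non-negative and of polynomial growth, and the slope of the stopping payoff is at most the positive, time-dependent cost of control. We prove that the game has a value when the stopper uses feedback rules, and that stopping at first contact is optimal. The value depends neither on the probability space nor on the choice among solutions, and it is stable under approximation of the coefficients. In every dimension, our condition on $\omega$ is necessary for stability to hold for all diffusion matrices with modulus $\omega$. For H\"older data we find the optimal rate of the vanishing-noise approximation.
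\end{abstract}

\maketitle

\section{Introduction}

This paper concerns zero-sum games in which a minimiser steers the equation
\[
\ud X_s=b(X_s)\,\ud s+\sigma(X_s)\,\ud W_s+\ud\xi_s
\]
in $\R^d$ by a control $\xi$ of finite variation, and a maximiser decides when to stop. The controller pays a running cost $h$, a terminal cost $g$ and a price $f$ per unit of variation of $\xi$. The matrix $\sigma\sigma^\top$ may be singular. We ask how much regularity of $b$ and $\sigma$ is needed for such a game to be well posed.

Bovo, De Angelis and Issoglio \cite{BDI} studied these games by PDE methods for locally elliptic diffusions with $C^1$ coefficients. Bovo, De Angelis and Palczewski \cite{BDP} removed ellipticity. Their main result, \cite[Thm.\ 2.3]{BDP}, gives a continuous value $v$ with $|\nabla v|\le f$, and an optimal stopping time $\theta_*$ that monitors both the state and its left limit. It requires $b$ and $\sigma$ to be $C^1$ and globally Lipschitz, $\sigma$ to have a coordinatewise structure or square-root growth, $f$ to be non-increasing, and $g,h$ to grow sublinearly. In \cite[Sec.\ 5]{BDP} some of these conditions are exchanged for smoothness of the payoffs, but the Lipschitz condition remains.

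The Lipschitz condition is central to the method of \cite{BDP}. That method adds a noise of size $\gamma$ and uses the fact that, under the same control, the perturbed and unperturbed states stay close. This already fails for $b(x)=\mathrm{sign}(x)\sqrt{|x|}$ and $\sigma=0$, where the control does not determine the state. For a H\"older matrix $\sigma$ in dimension $d\ge2$, it is not even clear that the controlled equation has a solution on the given probability space.

Our main result, Theorem \ref{thm:main}, covers every continuous $b$ and every $\sigma$ whose local modulus of continuity $\omega$ satisfies
\begin{equation}\label{eq:threshold}
\liminf_{\eps\to0}\frac{\omega(\eps)^2}{\eps}=0\quad\text{if }d\ge2,\qquad\qquad \int_0^1\frac{\ud a}{\omega(a)^2}=\infty\quad\text{if }d=1,
\end{equation}
both of linear growth. We keep continuity and non-negativity of the payoffs and the conditions $f>0$ and $|\nabla g|\le f$. The other restrictions listed above are replaced by polynomial growth of $h$. We recover the properties of $v$ and $\theta_*$, and we show that the ordinary first contact time $\tau_*$ is optimal as well. Each player can secure $v$ (the controller up to any $\eps>0$) whichever solution of the state equation occurs. Moreover, $v$ is stable under locally uniform approximation of $(b,\sigma)$ with a common growth bound. Theorem \ref{thm:sharp} shows that stability fails for every modulus that violates \eqref{eq:threshold}. Theorem \ref{thm:rate} extends the bound of order $\gamma$ in \cite[Thm.\ 4.3]{BDP} to H\"older data, with the optimal exponent.

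One point of formulation matters. In \cite{BDP} the lower value is written as a supremum over stopping times fixed before the control, whereas $\theta_*$ depends on the control. With the former definition the game can fail to have a value, even under the assumptions of \cite{BDP} (Example \ref{ex:openloop}). We therefore let the stopper use feedback rules, and all comparisons with \cite{BDP} are meant in that sense.

Our method is to approximate the game in discrete time and to connect the discrete and continuous dynamics by a restoring drift, which the controller pays for. Keeping two trajectories within distance $\eps$ against a mismatch in the noise costs about $\omega(\eps)^2/\eps$ per unit of time. This explains the first condition in \eqref{eq:threshold}. Repeating the correction at infinitely many scales, with summable costs, produces exact solutions of the controlled equation on any filtered space. We also bound all moments of the optimal discrete controls, which removes the growth restrictions of \cite{BDP}.

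Several of these ideas come from earlier work. Steering towards an auxiliary model is the control with a guide of Krasovskii and Subbotin \cite{KS}; see Averboukh \cite{Av} for stochastic games. A stopped linear restoring drift is the generalised coupling used by Kulik and Scheutzow \cite{KuS} to prove weak uniqueness for H\"older exponents above $1/2$. They assume non-degeneracy and remove the drift by Girsanov's theorem. In viscosity theory it is known that regularity of solutions permits rougher coefficients \cite[Sec.\ 5.A]{CIL}, and vanishing-viscosity rates for H\"older data are studied in \cite{CG}. We use the test functions of Yamada and Watanabe \cite{YW}. The examples in Section \ref{sec:sharp} are modelled on classical examples of non-uniqueness \cite{BB,Gi,Sw,WY}.

Zero-sum games of singular control and stopping go back to Hern\'andez-Hern\'andez, Simon and Zervos \cite{HSZ}. Constrained control directions are treated in \cite{BDP2}, and saddle points and regularity in dimension one in \cite{BD1,BM}. The closest non-Lipschitz result known to us is due to Bovo and De Angelis \cite{BD2}. It concerns an absorbed diffusion on the half-line with Lipschitz drift, where $\sigma$ is H\"older of exponent above $1/2$ and is positive and $C^1$ in the interior. For classical controls and Lipschitz coefficients, see Bayraktar and Huang \cite{BH} on stopping strategies and Perninge \cite{Pe} on optimality of the first-contact feedback rule. We do not address absorption, the state-dependent costs of \cite{BDI}, or existence of an optimal control.

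Section \ref{sec:setting} formulates the game and the main results. Section \ref{sec:discrete} studies the discrete-time games. Section \ref{sec:conv} proves their convergence and Theorem \ref{thm:main}. Section \ref{sec:sharp} contains the rate of convergence and the counterexamples.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of vectors and matrices and $B_R$ for the closed ball of radius $R$ about the origin. The norm of $L^p(\P)$ is $\|\cdot\|_p$, and $\RdT=[0,T]\times\R^d$. For a process on $[t,T]$ we put $X^*_s=\sup_{t\le u\le s}|X_u|$. If $\xi$ is c\`adl\`ag with $\xi_{t-}=0$, then $\nu^\xi_s$ is its total variation on $[t,s]$, including the jump at $t$.

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Every continuous function on a ball admits one. A modulus is subadditive and satisfies
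\begin{equation}\label{eq:modulus}
\omega(a)\le\omega(\eps)(1+a/\eps),\qquad a\ge0,\ \eps>0.
\end{equation}

\section{Setting and Main Results}\label{sec:setting}

Fix $T\in(0,\infty)$ and a filtered probability space $(\Omega,\cF,\F,\P)$ that satisfies the usual conditions and carries a $d'$-dimensional $\F$-Brownian motion $W$. Let $(t,x)\in\RdT$. A \emph{control} is an adapted c\`adl\`ag process $\xi$ on $[t,T]$ with values in $\R^d$, $\xi_{t-}=0$ and $\nu^\xi_T\in L^2$. The class $\cA_{t,x}$ of \emph{admissible pairs} consists of all $(\xi,X)$ such that $\xi$ is a control and $X$ is an adapted c\`adl\`ag solution of
\begin{equation}\label{eq:SDE}
X_s=x+\int_t^sb(X_u)\,\ud u+\int_t^s\sigma(X_u)\,\ud W_u+\xi_s,\qquad s\in[t,T].
\end{equation}
We set $X_{t-}=x$. For Lipschitz coefficients $\xi$ determines $X$. Writing $\ud\xi=n\,\ud\nu^\xi$, we then recover the controls $(n,\nu)$ of \cite{BDP}, up to a shift of time.

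Let $\cT_t$ be the set of $\F$-stopping times with values in $[t,T]$. For a discount rate $r\ge0$, the stopper receives
\[
\cJ_{t,x}(\xi,X,\tau)=\E\Big[e^{-r(\tau-t)}g(\tau,X_\tau)+\int_t^\tau e^{-r(s-t)}h(s,X_s)\,\ud s+\int_{[t,\tau]}e^{-r(s-t)}f(s)\,\ud\nu^\xi_s\Big].
\]
A \emph{stopping rule} is a map $\pi$ from c\`adl\`ag paths to $[t,T]$ such that $\pi(X)\in\cT_t$ for every adapted c\`adl\`ag $X$. With $\cR_t$ the set of such rules, put
\[
\underline v(t,x)=\sup_{\pi\in\cR_t}\ \inf_{(\xi,X)\in\cA_{t,x}}\cJ_{t,x}(\xi,X,\pi(X)),\qquad
\overline v(t,x)=\inf_{(\xi,X)\in\cA_{t,x}}\ \sup_{\tau\in\cT_t}\cJ_{t,x}(\xi,X,\tau).
\]
Clearly $\underline v\le\overline v$. When the two functions coincide, we call them the \emph{value} $v$.

\begin{assumption}[Controlled SDE]\label{ass:sde}
The functions $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d'}$ are continuous and
\begin{equation}\label{eq:growth}
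|b(x)|+|\sigma(x)|\le D_1(1+|x|).
\end{equation}
For each $R\ge1$ there is a modulus $\omega_R$ for which one of the following holds:
\begin{itemize}
\item[(a)] $|\sigma(x)-\sigma(z)|\le\omega_R(|x-z|)$ for $x,z\in B_R$, and $\liminf_{\eps\to0}\omega_R(\eps)^2/\eps=0$;
\item[(b)] the rows of $\sigma$ satisfy $|\sigma_i(x)-\sigma_i(z)|\le\omega_R(|x_i-z_i|)$ for $x,z\in B_R$ and $1\le i\le d$, and $\int_0^1\omega_R(a)^{-2}\,\ud a=\infty$.
\end{itemize}
\end{assumption}

Condition (a) holds if $\sigma$ is locally H\"older of exponent above $1/2$. Condition (b) includes square-root diffusions, and for $d=1$ it imposes no structure.

\begin{assumption}[Functions $f,g,h$]\label{ass:pay}
The data $f:[0,T]\to(0,\infty)$ and $g,h:\RdT\to[0,\infty)$ are continuous. For some $K_1,q\ge0$ and all $t,x,z$,
\[
|g(t,x)-g(t,z)|\le f(t)|x-z|,\qquad h(t,x)\le K_1(1+|x|^q).
\]
\end{assumption}

The controller will use feedback laws of the following form. Given a control $\zeta$, a process $Z$ and constants $R,\lambda,\eta>0$, let
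\begin{equation}\label{eq:feedback}
\begin{gathered}
\xi_s=\zeta_s-\lambda\int_t^{s\wedge\rho}(X_u-Z_u)\,\ud u,\qquad
\rho=\inf\{s\ge t:\ |Z_s|\ge R-1\text{ or }Q_s\ge\eta\}\wedge T,\\
\text{where}\quad Q_s=|X_s-Z_s|+\lambda\int_t^s|X_u-Z_u|\,\ud u.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:sde} and \ref{ass:pay} hold. For all $(t,x)\in\RdT$ and $\eta>0$, the class $\cA_{t,x}$ contains a pair with $\nu^\xi_T\le\eta$ a.s. The game has a value $v$, which is the same on every filtered space and has the following properties.
\begin{itemize}
\item[(i)] $v$ is continuous, $v\ge g$ and $v(T,\cdot)=g(T,\cdot)$.
\item[(ii)] $0\le v(t,x)\le C(1+|x|)$. If $g+h\le K(1+|x|^\beta)$ with $\beta\in[0,1)$, then $v(t,x)\le C(1+|x|^\beta)$.
\item[(iii)] $|v(t,x)-v(t,z)|\le f(t)|x-z|$.
\item[(iv)] Both rules
\[
\tau_*=\inf\{s\ge t:(v-g)(s,X_s)=0\},\qquad \theta_*=\tau_*\wedge\inf\{s\ge t:(v-g)(s,X_{s-})=0\}
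\]
are optimal: $v(t,x)=\inf_{\cA_{t,x}}\cJ_{t,x}(\xi,X,\tau_*)=\inf_{\cA_{t,x}}\cJ_{t,x}(\xi,X,\theta_*)$.
\item[(v)] For each $(t,x)$ and $\eps>0$ there is a law \eqref{eq:feedback}, with $\zeta$ and $Z$ non-anticipative functionals of $W$, such that on any filtered space every admissible pair obeying it satisfies $\sup_{\tau\in\cT_t}\cJ_{t,x}(\xi,X,\tau)\le v(t,x)+\eps$.
\item[(vi)] Let $(b_n,\sigma_n)$ satisfy Assumption \ref{ass:sde} with a common $D_1$ and with moduli that may depend on $n$. If $(b_n,\sigma_n)\to(b,\sigma)$ locally uniformly, then the corresponding values $v_n$ converge to $v$ locally uniformly.
\end{itemize}
\end{theorem}

Our assumptions are implied by those of each of \cite[Thm.\ 2.3, Thm.\ 5.3, Cor.\ 5.4]{BDP}. The discussion after \cite[Thm.\ 2.3]{BDP} suggests that the stopper must monitor left limits. By (iv), this is unnecessary.

The definition of $\cA_{t,x}$ lets the controller choose among solutions of \eqref{eq:SDE}. She gains nothing from this, since the guarantees in (iv) and (v) hold for every solution. The closed-loop equation in (v) has at least one solution on an extension of the space. Indeed, equations with predictable random coefficients that are continuous in the state and of linear growth have solutions on an extension that preserves martingales \cite{JM}, and one applies this before and after $\rho$. This fact is not used in the proofs.

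The next theorem shows that (vi) holds for all $\sigma$ with modulus $\omega$ if and only if $\omega$ satisfies \eqref{eq:threshold}. It concerns stability only: beyond the threshold, a value may still exist for a particular selection of solutions.

\begin{theorem}\label{thm:sharp}
Let $d\ge1$, $d'=d+1$ and $b=0$, and let $\omega$ be a modulus that violates \eqref{eq:threshold}. There are payoffs satisfying Assumption \ref{ass:pay}, a coefficient $\sigma$ with $|\sigma(x)-\sigma(z)|\le\omega(|x-z|)$ for $|x-z|\le1$, and two sequences of Lipschitz coefficients converging uniformly to $\sigma$, such that the values at $(0,0)$ vanish along the first sequence and are bounded away from zero along the second.
\end{theorem}

We close the section by showing why $\underline v$ is defined with stopping rules.

\begin{example}\label{ex:openloop}
Take $d=1$, $T=5$, $b(x)=x$, $\sigma=0$, $r=0$, $f=1$, $h=0$ and
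\[
g(s,x)=\alpha_3(s)\min\{1,(2+x)^+\}+\alpha_5(s)\min\{1,(2-x)^+\},\qquad \alpha_j(s)=(1-|s-j|)^+ .
\]
These data satisfy \cite[Ass.\ 2.1, 2.2]{BDP}. Start from $(0,0)$. A single jump of size $\pm2e^{-2}$ at time $0$ gives $X_s=\pm2e^{s-2}$. Against a fixed $\tau\in\cT_0$, the two controls cost $2e^{-2}+\E[\alpha_3(\tau)]$ and $2e^{-2}+\E[\alpha_5(\tau)]$. Since $\alpha_3+\alpha_5\le1$,
\[
\sup_{\tau\in\cT_0}\inf_{\cA_{0,0}}\cJ_{0,0}(\xi,X,\tau)\le\tfrac12+2e^{-2}<1 .
\]
Now stop at time $3$ if $X_3\ge-1$, and at time $5$ otherwise. In the first case $g(3,X_3)=1$. In the second case either $\nu^\xi_5\ge1$, or $X$ stays negative on $[3,5]$, because its drift is negative until it reaches $[0,\infty)$. In the latter event $g(5,X_5)=1$. Hence $\overline v(0,0)\ge\underline v(0,0)\ge1$.
\end{example}

\section{Approximating games in discrete time}\label{sec:discrete}

Multiplying $f,g,h$ by $e^{-rs}$ preserves Assumption \ref{ass:pay}, and the resulting undiscounted payoff is $e^{-rt}\cJ_{t,x}$. So we take $r=0$ from now on. Put $\underline f=\min f>0$ and $\bar f=\max f$.

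Let $\cK$ be the set of continuous pairs $c=(b,\sigma)$ that satisfy \eqref{eq:growth}. In this section $c\in\cK$ is arbitrary. Constants depend only on $D_1,T,d,d',f,g,h$ and on their subscripts.

An \emph{It\^o pair} from $(t,x)$ consists of a control $\xi$ and an adapted c\`adl\`ag process
\[
X_s=x+\int_t^s\mu^X_u\,\ud u+\int_t^s\varsigma^X_u\,\ud W_u+\xi_s,\qquad |\mu^X_s|+|\varsigma^X_s|\le D_1(1+X^*_s),
\]
with progressively measurable $\mu^X,\varsigma^X$. Admissible pairs are It\^o pairs. The Burkholder--Davis--Gundy and Gronwall inequalities, applied after localisation to the continuous process $X-\xi$, give
\begin{equation}\label{eq:moment}
\|X^*_s\|_p\le C_p\big(1+|x|+\|\nu^\xi_s\|_p\big),\qquad p\ge2,\ s\in[t,T].
\end{equation}
For any It\^o pair we write $\cJ_{t,x}(\xi,X,\tau)=\E[G_\tau]$, where
\[
G_s=g(s,X_s)+\int_t^sh(u,X_u)\,\ud u+\int_{[t,s]}f(u)\,\ud\nu^\xi_u .
\]

Let $\delta=T/N$, $t_k=k\delta$, $k(s)=\min\{k:t_k\ge s\}$ and $k_0=k(t)$. An \emph{Euler pair} for $c$ is an It\^o pair with $(\mu^X_s,\varsigma^X_s)=0$ on $[t,t_{k_0})$ and $(\mu^X_s,\varsigma^X_s)=c(X_{t_k})$ on $[t_k,t_{k+1})$ for $k\ge k_0$. For such a pair we set $z_{k_0}=x$ and
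\begin{equation}\label{eq:yz}
y_k=X_{t_k},\qquad z_{k+1}=y_k+\delta b(y_k)+\sigma(y_k)(W_{t_{k+1}}-W_{t_k}).
\end{equation}
Then $y_{k+1}-z_{k+1}=\xi_{t_{k+1}}-\xi_{t_k}$.

The approximating game is given by $V_N=g(T,\cdot)$ and, for $k<N$,
\begin{equation}\label{eq:scheme}
\begin{aligned}
U_k(x)&=\min_{y\in\R^d}\Big\{f(t_k)|y-x|+\delta h(t_k,y)+\E\big[V_{k+1}(y+\delta b(y)+\sigma(y)W_\delta)\big]\Big\},\\
V_k(x)&=\max\{g(t_k,x),U_k(x)\}.
\end{aligned}
\end{equation}
By backward induction, $V_k$ is finite, non-negative and $f(t_k)$-Lipschitz, whatever the regularity of $c$. The expression being minimised is continuous in $(x,y)$ and at least $\underline f|y-x|$. Hence it has a Borel minimiser $y=\mathfrak y_k(x)$. We put $V^\delta(t,x)=V_{k(t)}(x)$.

Two Euler pairs play a special role. The \emph{idle pair} has zero control. The \emph{guide} $(\zeta,Z)$ has a control that moves only at the times $t_k$, $k_0\le k<N$, when it takes the state from $z_k$ to $y_k=\mathfrak y_k(z_k)$.

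\begin{lemma}\label{lem:growth}
We have $V^\delta(t,x)\le C(1+|x|)$. If $g+h\le K(1+|x|^\beta)$ with $\beta\in[0,1)$, then $V^\delta(t,x)\le C_K(1+|x|^\beta)$.
\end{lemma}

\begin{proof}
Take the idle pair from $(t_k,x)$ and let $j\ge k$. Choosing $y=x$ in \eqref{eq:scheme} and iterating, we get
\begin{equation}\label{eq:idle}
V_k(x)\le\E\Big[\max\Big\{\max_{k\le i<j}g(t_i,z_i),\,V_j(z_j)\Big\}+\delta\sum_{k\le i<j}h(t_i,z_i)\Big].
\end{equation}
With $j=N$, this and \eqref{eq:moment} give the second claim and the bound $V_k(0)\le C$. The first claim follows from the Lipschitz property.
\end{proof}

The next lemma bounds all moments of the guide's control. The point is that the Lipschitz bound on $V_k$ controls the martingale part of the cost.

\begin{lemma}\label{lem:guide}
For the guide from $(t,x)$, the sequence
\[
S_k=V_k(z_k)+\sum_{k_0\le j<k}\big(f(t_j)|y_j-z_j|+\delta h(t_j,y_j)\big),\qquad k_0\le k\le N,
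\]
is an $(\cF_{t_k})$-supermartingale. With $O=\max_{k_0\le k<N}\sup_{s\in[t_k,t_{k+1})}|Z_s-y_k|$ and $p\ge2$,
\[
\|\nu^\zeta_T\|_p+\|Z^*_T\|_p\le C_p(1+|x|),\qquad \|O\|_4\le C(1+|x|)\delta^{1/4}.
\]
\end{lemma}

\begin{proof}
We have $f(t_k)|y_k-z_k|\le V_k(z_k)\le C(1+|z_k|)$, so by induction all the variables have finite moments. Let
\[
m_{k}=V_{k+1}(z_{k+1})-\E[V_{k+1}(z_{k+1})\,|\,\cF_{t_k}].
\]
The choice of $y_k$ gives $S_{k+1}-S_k=m_k+U_k(z_k)-V_k(z_k)\le m_k$. Thus $S$ is a supermartingale and
\begin{equation}\label{eq:pathwise}
\underline f\,\nu^\zeta_{t_k}\le S_k\le V_{k_0}(x)+\sum_{k_0\le j<k}m_j .
\end{equation}
Since $V_{j+1}$ is $\bar f$-Lipschitz, $|m_j|\le\bar f|\sigma(y_j)|\big(|W_{t_{j+1}}-W_{t_j}|+\sqrt{d'\delta}\big)$. The inequalities of Burkholder and Minkowski then yield
\[
\Big\|\sum_{k_0\le j<k}m_j\Big\|_p^2\le C_p\sum_{k_0\le j<k}\|m_j\|_p^2\le C_p\,\delta\sum_{k_0\le j<k}\big(1+\|y_j\|_p^2\big).
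\]
Together with \eqref{eq:pathwise} and \eqref{eq:moment}, this gives
\[
\|\nu^\zeta_{t_k}\|_p^2\le C_p\Big(1+|x|^2+\delta\sum_{k_0\le j<k}\|\nu^\zeta_{t_j}\|_p^2\Big).
\]
The discrete Gronwall lemma and \eqref{eq:moment} prove the first estimate. Each grid interval contributes at most $C(1+|x|)^4\delta^2$ to $\E[O^4]$, which proves the second.
\end{proof}

\begin{lemma}\label{lem:compact}
Every sequence $\delta\to0$ has a subsequence along which $V^\delta$ converges locally uniformly. Each limit $w$ has properties \textup{(i)--(iii)} of Theorem \ref{thm:main}.
\end{lemma}

\begin{proof}
Let $|x|\le M$ and $k<j$. For both the idle pair and the guide from $(t_k,x)$, Doob's inequality and the moment bounds give
\[
\E\Big[\max_{k\le i\le j}\Big|\sum_{k\le l<i}(z_{l+1}-y_l)\Big|\Big]\le C_M\sqrt{t_j-t_k}.
\]
Use \eqref{eq:idle}, the Lipschitz bounds and $g(t_j,x)\le V_j(x)$ to obtain
\[
V_k(x)\le V_j(x)+\max_{k\le i\le j}|g(t_i,x)-g(t_j,x)|+C_M\sqrt{t_j-t_k}.
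\]
For the guide,
\[
V_j(z_j)\ge V_j(x)-f(t_j)\sum_{k\le l<j}|y_l-z_l|-\bar f\,\Big|\sum_{k\le l<j}(z_{l+1}-y_l)\Big|.
\]
Hence Lemma \ref{lem:guide} gives
\[
V_k(x)\ge\E[S_j]\ge V_j(x)-C_M\max_{k\le i\le j}|f(t_i)-f(t_j)|-C_M\sqrt{t_j-t_k}.
\]
So there is a modulus $\varpi_M$ with $|V^\delta(t,x)-V^\delta(s,z)|\le\varpi_M(|t-s|+\delta)+\bar f|x-z|$ on $[0,T]\times B_M$. The Arzel\`a--Ascoli argument gives a subsequence with a continuous limit. The other properties are inherited from the functions $V_k$.
\end{proof}

\section{Convergence of the approximating games}\label{sec:conv}

\subsection{Tracking at small cost}
For $c=(b,\sigma)\in\cK$, the \emph{defect} of an It\^o pair is
\[
\cD^c_R(X)=\E\Big[\int_t^T\mathbf 1_{\{X^*_s\le R\}}\big(|\mu^X_s-b(X_s)|+|\varsigma^X_s-\sigma(X_s)|^2\big)\,\ud s\Big].
\]
It vanishes for pairs that are admissible for $c$. Write $|c-\hat c|_R=\sup_{B_R}(|b-\hat b|+|\sigma-\hat\sigma|)$. If $|c-\hat c|_R\le1$, then
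\begin{equation}\label{eq:change}
\cD^c_R(X)\le2\cD^{\hat c}_R(X)+3T|c-\hat c|_R .
\end{equation}
Every element of $\cK$ is a locally uniform limit of Lipschitz elements of $\cK$. To see this, mollify at scale $\eps$, divide by $1+\eps$ and multiply by a cut-off function.

\begin{lemma}\label{lem:euler}
Fix $c\in\cK$ and $R,M\ge1$. As $\delta\to0$, we have $\cD^c_R(X)\to0$ uniformly over all starting points and all Euler pairs for $c$ with $\E[\nu^\xi_T]\le M$.
\end{lemma}

\begin{proof}
The interval $[t,t_{k_0})$ contributes at most $C_R\delta$. For $s\in[t_k,t_{k+1})$ with $k\ge k_0$, on $\{X^*_s\le R\}$,
\[
|X_s-X_{t_k}|\le\nu^\xi_{t_{k+1}}-\nu^\xi_{t_k}+D_1(1+R)(\delta+|W_s-W_{t_k}|).
\]
The expected time integral of the right-hand side is at most $M\delta+C_R\sqrt\delta$. Finally, for every $\eps>0$ there is $L$ such that $|b(x)-b(z)|+|\sigma(x)-\sigma(z)|^2\le\eps+L|x-z|$ on $B_R$.
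\end{proof}

Conditions (a) and (b) enter the proof of Theorem \ref{thm:main} only through the next lemma.

\begin{lemma}\label{lem:lyap}
Let Assumption \ref{ass:sde} hold, and let $R\ge1$ and $\vartheta>0$. There are $\lambda>0$ and a convex $\phi\in C^2(\R^d)$ with bounded Hessian such that $\phi(0)=0$, $\phi(y)\ge|y|-\vartheta$, $|\nabla\phi|\le\sqrt d$, and
\begin{equation}\label{eq:lyap}
\langle b(x)-b(z)-\lambda y,\nabla\phi(y)\rangle+\tr\big(\Sigma^\top D^2\phi(y)\Sigma\big)\le\vartheta-\tfrac\lambda2|y|
\end{equation}
for all $x,z\in B_R$, where $y=x-z$ and $\Sigma=\sigma(x)-\sigma(z)$.
\end{lemma}

\begin{proof}
Let $\eps>0$ and $\omega=\omega_R$. In case (a), take
\begin{equation}\label{eq:phi}
\phi(y)=\sqrt{|y|^2+\eps^2}-\eps .
\end{equation}
Then $0\le D^2\phi(y)\le(|y|^2+\eps^2)^{-1/2}\mathrm I_d$. By \eqref{eq:modulus}, the trace in \eqref{eq:lyap} is at most $A_0(1+|y|/\eps)$ with $A_0=2\omega(\eps)^2/\eps$.

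In case (b), the divergence of the integral provides a continuous $\chi\ge0$, compactly supported in $(0,\eps/d)$, with $\int\chi=1$ and $\chi\le\eps/(d\omega^2)$. Let $\psi''(u)=\chi(|u|)$ and $\psi(0)=\psi'(0)=0$, and take $\phi(y)=\sum_i\psi(y_i)$. Then $|\psi'|\le1$ and $\psi(u)\ge|u|-\eps/d$. The trace equals $\sum_i\chi(|y_i|)|\Sigma_i|^2$, which is at most $A_0=\eps$.

In both cases, convexity gives $\langle y,\nabla\phi(y)\rangle\ge\phi(y)\ge|y|-\eps$. Let $\omega_b$ be a modulus of $b$ on $B_R$. Put $A=A_0+\sqrt d\,\omega_b(\eps)+\eps$ and $\lambda=2A/\eps$. By \eqref{eq:modulus}, the left-hand side of \eqref{eq:lyap} is at most
\begin{equation}\label{eq:3A}
A(1+|y|/\eps)-\lambda(|y|-\eps)=3A-\tfrac\lambda2|y| .
\end{equation}
Since $\liminf_{\eps\to0}A=0$, we can choose $\eps$ with $3A\le\vartheta$. Then also $\eps\le\vartheta$.
\end{proof}

Two It\^o pairs $(\xi,X)$ and $(\zeta,Z)$ from the same point are \emph{$\eta$-close} if
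\[
\nu^{\xi-\zeta}_T\le\eta\ \text{ a.s.}\qquad\text{and}\qquad\P\big((X-Z)^*_T>\eta\big)\le\eta .
\]
This relation satisfies the triangle inequality in $\eta$. If the pairs obey \eqref{eq:feedback}, then $X-Z$ and $Q$ are continuous and start from zero. In that case $\nu^{\xi-\zeta}_T\le Q_\rho\le\eta$ holds automatically.

\begin{proposition}\label{prop:track}
Let $c$ satisfy Assumption \ref{ass:sde}, and let $\eta\in(0,1)$ and $M\ge1$. There are $R,\lambda,\iota>0$, independent of the filtered space, with the following property. Two It\^o pairs from $(t,x)$ that obey \eqref{eq:feedback} are $\eta$-close whenever
\[
|x|+\|\nu^\zeta_T\|_2\le M,\qquad\cD^c_R(X)\le\iota,\qquad\cD^c_R(Z)\le\iota .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:moment}, choose $R\ge2$ so that $\P(Z^*_T\ge R-1)\le\eta/2$. Take $\lambda$ and $\phi$ from Lemma \ref{lem:lyap} with $\vartheta=\eta^2/(8(1+T))$. For $s<\rho$ we have $X^*_s\le R$ and $Z^*_s\le R$, and $Y=X-Z$ satisfies
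\[
\ud Y_s=\big(b(X_s)-b(Z_s)-\lambda Y_s+e_s\big)\ud s+\big(\sigma(X_s)-\sigma(Z_s)+e'_s\big)\ud W_s,
\]
where $\E\int_t^\rho(|e_s|+|e'_s|^2)\,\ud s\le4\iota$. For a positive semidefinite matrix $\Lambda$,
\begin{equation}\label{eq:quadratic}
\tfrac12\tr\big((\Sigma+e')^\top\Lambda(\Sigma+e')\big)\le\tr(\Sigma^\top\Lambda\Sigma)+|\Lambda|\,|e'|^2 .
\end{equation}
Apply It\^o's formula to $\phi(Y)$ on $[t,\rho]$, where the integrands are bounded. With $K=\sqrt d+\sup|D^2\phi|$, inequalities \eqref{eq:lyap} and \eqref{eq:quadratic} give
\[
\tfrac12\E[Q_\rho]\le\vartheta+\E\Big[\phi(Y_\rho)+\frac\lambda2\int_t^\rho|Y_s|\,\ud s\Big]\le\vartheta(1+T)+4K\iota .
\]
For $\iota=\eta^2/(32K)$ we get $\E[Q_\rho]\le\eta^2/2$, and so $\P(Q_\rho\ge\eta)\le\eta/2$. On $\{Q_\rho<\eta,\ Z^*_T<R-1\}$ we have $\rho=T$ and $Y^*_T\le\eta$.
\end{proof}

For Lipschitz coefficients, the closed-loop system \eqref{eq:SDE}, \eqref{eq:feedback} has a solution on the given space. First solve the Lipschitz equation with the feedback never switched off, and use it to define $\rho$ and $\xi$. Then solve \eqref{eq:SDE} with this control. The two solutions agree on $[t,\rho]$. Iterating this construction gives exact solutions for non-Lipschitz coefficients.

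\begin{proposition}\label{prop:exact}
Let $c$ satisfy Assumption \ref{ass:sde}, and let $\eta\in(0,1)$ and $M\ge1$. There are $R,\iota>0$ such that every It\^o pair $(\zeta,Z)$ from $(t,x)$ with $|x|+\|\nu^\zeta_T\|_2\le M$ and $\cD^c_R(Z)\le\iota$ is $\eta$-close to a pair that is admissible for $c$, on the same filtered space.
\end{proposition}

\begin{proof}
For $n\ge1$ let $\eta_n=2^{-n}\eta$. Let $R_n,\lambda_n,\iota_n$ be given by Proposition \ref{prop:track} for $\eta_n$ and $M+1$, and set $R=R_1$ and $\iota=\iota_1$. By \eqref{eq:change}, we can choose Lipschitz $c_n\in\cK$, converging to $c$ locally uniformly, such that every pair admissible for $c_n$ satisfies
\[
\cD^c_{R_n}\le\iota_n\qquad\text{and}\qquad\cD^c_{R_{n+1}}\le\iota_{n+1}.
\]
Start from $(\xi^0,X^0)=(\zeta,Z)$. Let $(\xi^n,X^n)$ solve the closed-loop system with coefficients $c_n$, parameters $R_n,\lambda_n,\eta_n$, and $(\xi^{n-1},X^{n-1})$ in place of $(\zeta,Z)$. Then $\nu^{\xi^n}_T\le\nu^\zeta_T+1$ for all $n$. By Proposition \ref{prop:track}, the pairs with indices $n$ and $n-1$ are $\eta_n$-close.

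Hence $\xi^n$ converges a.s.\ in total variation to a control $\xi$. By the Borel--Cantelli lemma, $X^n$ converges a.s.\ uniformly to an adapted c\`adl\`ag process $X$. It follows that $c_n(X^n_s)\to c(X_s)$ uniformly in $s$, a.s. The Lebesgue integrals in \eqref{eq:SDE} therefore converge a.s., and the stochastic integrals converge in probability. So $(\xi,X)$ is admissible for $c$. It is $\eta$-close to $(\zeta,Z)$ because $\sum_n\eta_n=\eta$.
\end{proof}

\subsection{Convergence as \texorpdfstring{$\delta\to0$}{delta to 0}}
We begin with the controller's side.

\begin{lemma}\label{lem:upper}
For $\eps>0$ and $M\ge1$ there are $\eta\in(0,1)$ and $\delta_0>0$, independent of $c\in\cK$ and of the filtered space, with the following property. If $\delta\le\delta_0$, $|x|\le M$ and an It\^o pair $(\xi,X)$ is $\eta$-close to the guide from $(t,x)$, then
\[
\sup_{\tau\in\cT_t}\cJ_{t,x}(\xi,X,\tau)\le V^\delta(t,x)+\eps .
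\]
\end{lemma}

\begin{proof}
Let $\ell(s)=\min\{k:t_k>s\}$ for $s<T$, and $\ell(T)=N$. The jumps of $\zeta$ on $[t,s]$ are those with indices $k_0\le j<\ell(s)$. Also $|t_{\ell(s)}-s|\le\delta$ and $|Z_s-z_{\ell(s)}|\le2O$. Since $g(t_k,\cdot)\le V_k$ and $h\ge0$, we have $G_s\le S_{\ell(s)}+\cE$ for all $s$, where
\begin{align*}
\cE={}&\bar f\eta+\sup_{s\in[t,T]}\big|g(s,X_s)-g(t_{\ell(s)},z_{\ell(s)})\big|+\int_t^{t_{k_0}}h(u,X_u)\,\ud u\\
&+\sum_{k_0\le j<N}\int_{t_j}^{t_{j+1}}|h(u,X_u)-h(t_j,y_j)|\,\ud u .
\end{align*}
For $\tau\in\cT_t$, the index $\ell(\tau)\ge k_0$ is an $(\cF_{t_k})$-stopping time. Lemma \ref{lem:guide} thus gives $\E[G_\tau]\le V^\delta(t,x)+\E[\cE]$.

By Lemma \ref{lem:guide}, \eqref{eq:moment} and $\nu^\xi_T\le\nu^\zeta_T+1$, all moments of $X^*_T$ and $Z^*_T$ are uniformly bounded. Hence $\|\cE\|_2\le C_M$. For $L\ge1$, the event
\[
F=\{Z^*_T\le L,\ (X-Z)^*_T\le\eta,\ O\le\delta^{1/8}\}
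\]
satisfies $\P(F^c)\le C_M/L+\eta+C_M\sqrt\delta$. By uniform continuity of $g$ and $h$ on $[0,T]\times B_{L+1}$, on $F$ the variable $\cE$ is bounded by a constant that tends to zero as $(\eta,\delta)\to0$ with $L$ fixed. Also $\E[\cE\mathbf 1_{F^c}]\le C_M\P(F^c)^{1/2}$. It remains to choose $L$ large and then $\eta$ and $\delta_0$ small.
\end{proof}

We turn to the stopper. In the rest of this subsection Assumption \ref{ass:sde} holds, $w$ is a limit from Lemma \ref{lem:compact}, and $(\xi,X)\in\cA_{t,x}$ is arbitrary. The roles in the tracking argument are now reversed: an Euler pair follows the given solution.

\begin{lemma}\label{lem:local}
Let $\rho_1\le\rho_2$ belong to $\cT_t$ and let $m\ge1$. Suppose that $|X_s|\le m$ and $(w-g)(s,X_s)\ge1/m$ for $s\in[\rho_1,\rho_2)$. Then
\[
\E[w(\rho_1,X_{\rho_1})]\le\E\Big[w(\rho_2,X_{\rho_2})+\int_{\rho_1}^{\rho_2}h(s,X_s)\,\ud s+\int_{(\rho_1,\rho_2]}f(s)\,\ud\nu^\xi_s\Big].
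\]
\end{lemma}

\begin{proof}
For $n\ge2$, take the parameters of Proposition \ref{prop:track} for $\eta=1/n$ and $M=1+|x|+\|\nu^\xi_T\|_2$. Let $(\hat\xi,\hat X)$ be the Euler pair that obeys \eqref{eq:feedback} with $(\xi,X)$ in place of $(\zeta,Z)$. It exists because, on each grid interval and until $\rho$, the difference $\hat X-X$ solves a linear integral equation with continuous adapted forcing.

We have $\cD^c_R(X)=0$ and $\nu^{\hat\xi}_T\le\nu^\xi_T+1$. By Lemma \ref{lem:euler} and Proposition \ref{prop:track}, the two pairs are $1/n$-close for some $\delta=\delta_n\le1/n$ in the sequence that defines $w$.

Use the notation \eqref{eq:yz} for $\hat X$. On $\{V_k(y_k)>g(t_k,y_k)\}$ we have $V_k(y_k)=U_k(y_k)$. On this event, the choice $y=y_k$ in \eqref{eq:scheme} and the Lipschitz bound on $V_{k+1}$ give
\begin{equation}\label{eq:onestep}
V_k(y_k)\le\delta h(t_k,y_k)+\E\Big[V_{k+1}(y_{k+1})+f(t_{k+1})\big(\nu^{\hat\xi}_{t_{k+1}}-\nu^{\hat\xi}_{t_k}\big)\,\Big|\,\cF_{t_k}\Big].
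\end{equation}
Define the discrete stopping times $k_1=k(\rho_1)$, $k_2=k(\rho_2)$ and
\[
k_3=k_2\wedge\min\{k\ge k_1:|y_k-X_{t_k}|>1/n\}.
\]
Then $\P(k_3\ne k_2)\le1/n$. For $k_1\le k<k_3$ we have $t_k\in[\rho_1,\rho_2)$ and $y_k\in B_{m+1}$. For these $k$ and all large $n$,
\[
V_k(y_k)-g(t_k,y_k)\ge\frac1m-\frac{2\bar f}n-\sup_{[0,T]\times B_{m+1}}|V^{\delta}-w|>0 .
\]
Summing \eqref{eq:onestep} and using $\nu^{\hat\xi-\xi}_T\le1/n$, we obtain
\[
\E[V_{k_1}(y_{k_1})]\le\E\Big[V_{k_3}(y_{k_3})+\delta\sum_{k_1\le k<k_3}h(t_k,y_k)+\sum_{k_1\le k<k_2}f(t_{k+1})\big(\nu^\xi_{t_{k+1}}-\nu^\xi_{t_k}\big)\Big]+\frac{\bar f}n .
\]

Let $n\to\infty$. The times $t_{k_1}$ and $t_{k_2}$ tend to $\rho_1$ and $\rho_2$ from above, and $X$ and $\nu^\xi$ are right-continuous. So $V_{k_1}(y_{k_1})\to w(\rho_1,X_{\rho_1})$ and $V_{k_3}(y_{k_3})\to w(\rho_2,X_{\rho_2})$ in probability. Both sequences are bounded in $L^2$, by Lemma \ref{lem:growth} and \eqref{eq:moment}. The first sum is uniformly bounded and tends to $\int_{\rho_1}^{\rho_2}h(s,X_s)\,\ud s$ in probability, since c\`adl\`ag functions are Riemann integrable. The second sum is at most $\bar f\nu^\xi_T$ and tends a.s.\ to $\int_{(\rho_1,\rho_2]}f\,\ud\nu^\xi$. Thus all expectations converge.
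\end{proof}

The state may approach $\{w=g\}$ and jump away infinitely often before it enters that set. We deal with this by a maximality argument.

\begin{proposition}\label{prop:lower}
Define $\tau_*$ and $\theta_*$ as in Theorem \ref{thm:main}\textup{(iv)}, with $w$ in place of $v$. Then $\E[G_{\tau_*}]\ge w(t,x)$ and $\E[G_{\theta_*}]\ge w(t,x)$.
\end{proposition}

\begin{proof}
Put $\Gamma_s=(w-g)(s,X_s)\ge0$ and $H=G+\Gamma$. By the d\'ebut theorem and $\Gamma_T=0$, both $\tau_*$ and $\theta_*$ are stopping rules. Since $g(s,\cdot)$ and $w(s,\cdot)$ are $f(s)$-Lipschitz, the c\`adl\`ag processes $G$ and $H$ have no negative jumps. For the same reason, $G_t\ge g(t,x)$ and $H_t\ge w(t,x)$.

\emph{Step 1.} We claim that $\E[H_\theta]\ge w(t,x)$ for every $\theta\in\cT_t$ with $\theta\le\tau_*$. We may assume that $\E\int_t^\theta h(s,X_s)\,\ud s<\infty$, so that $H^*_\theta$ is integrable. Let
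\[
\cS=\{\rho\in\cT_t:\ \rho\le\theta,\ \E[H_\rho]\ge w(t,x)\}.
\]
This set contains $t$. It is closed under increasing limits, by dominated convergence and the absence of negative jumps. Choose $\rho_1=t$ and, recursively, $\rho_{n+1}\in\cS$ with $\rho_{n+1}\ge\rho_n$ and
\[
\E[\rho_{n+1}]\ge\sup\{\E[\rho']:\rho'\in\cS,\ \rho'\ge\rho_n\}-1/n .
\]
Then $\bar\rho=\lim_n\rho_n$ lies in $\cS$, and every $\rho'\in\cS$ with $\rho'\ge\bar\rho$ equals $\bar\rho$ a.s. By Lemma \ref{lem:local}, for every $m$ the time
\[
\rho'_m=\theta\wedge\inf\{s\ge\bar\rho:\ \Gamma_s<1/m\text{ or }|X_s|>m\}
\]
lies in $\cS$, so $\rho'_m=\bar\rho$ a.s. On $\{\bar\rho<\theta\}$, however, $\Gamma_{\bar\rho}>0$, and right-continuity gives $\rho'_m>\bar\rho$ for large $m$. Hence $\bar\rho=\theta$ a.s., and the claim follows.

\emph{Step 2.} By right-continuity $\Gamma_{\tau_*}=0$. Step 1 gives $\E[G_{\tau_*}]=\E[H_{\tau_*}]\ge w(t,x)$.

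\emph{Step 3.} If $w(t,x)=g(t,x)$, then $\theta_*=t$ and $G_t\ge w(t,x)$. Otherwise let $\theta_n=\inf\{s\ge t:\Gamma_s\le1/n\}$. These times increase and are at most $\theta_*$. At their limit either $\Gamma$ or its left limit vanishes, so $\theta_n\uparrow\theta_*$. By Step 1, $\E[G_{\theta_n}]\ge w(t,x)-1/n$. Moreover $\lim_nG_{\theta_n}\le G_{\theta_*}$. If $\E[G_{\theta_*}]=\infty$, there is nothing to prove. If not, $G^*_{\theta_*}$ is integrable and dominated convergence completes the proof.
\end{proof}

\subsection{Identification and stability of the value}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:euler}, Proposition \ref{prop:exact} applies to the idle pair when $\delta$ is small. This gives an admissible pair with $\nu^\xi_T\le\eta$.

Let $w$ be a limit from Lemma \ref{lem:compact}. Fix $\eps>0$ and $M\ge1$, and take $\eta,\delta_0$ from Lemma \ref{lem:upper}. From now on $|x|\le M$. By Lemma \ref{lem:guide}, there is $M'\ge1$ such that $|x|+\|\nu^\zeta_T\|_2\le M'$ for all guides, for all coefficients in $\cK$. We use Propositions \ref{prop:track} and \ref{prop:exact} with the bound $M'+1$.

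For small $\delta$, Lemma \ref{lem:euler} and Proposition \ref{prop:exact} provide an admissible pair that is $\eta$-close to the guide. Hence $\overline v(t,x)\le V^\delta(t,x)+\eps$, and it follows that $\overline v\le w$. Proposition \ref{prop:lower} gives, for $\pi\in\{\tau_*,\theta_*\}$,
\[
w(t,x)\le\inf_{\cA_{t,x}}\cJ_{t,x}(\xi,X,\pi(X))\le\underline v(t,x)\le\overline v(t,x).
\]
Therefore $v=w$ is the value, and (i)--(iv) hold. All limits in Lemma \ref{lem:compact} coincide, so $V^\delta\to v$ locally uniformly. Since $V^\delta$ does not depend on the filtered space, neither does $v$.

For (v), take $R,\lambda,\iota$ from Proposition \ref{prop:track} for the same $\eta$. Choose $\delta\le\delta_0$ so that $V^\delta(t,x)\le v(t,x)+\eps$ and the guide has $\cD^c_R(Z)\le\iota$. Every admissible pair that obeys \eqref{eq:feedback} for this guide is $\eta$-close to it. By Lemma \ref{lem:upper}, its payoff is at most $v(t,x)+2\eps$ against every $\tau$.

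For (vi), write $c_n=(b_n,\sigma_n)$. All choices below are uniform in $(t,x)\in[0,T]\times B_M$. First take $R,\iota$ from Proposition \ref{prop:exact} for $c$ and $\eta$. By \eqref{eq:change} and Lemma \ref{lem:euler}, if $n$ is large and $\delta$ is small (depending on $n$), the guide for $c_n$ has $\cD^c_R\le\iota$. It is then $\eta$-close to a pair admissible for $c$. Apply Lemma \ref{lem:upper} to the scheme for $c_n$ and let $\delta\to0$. This gives $v\le v_n+\eps$ for large $n$.

For the opposite inequality, take $R,\lambda,\iota$ from Proposition \ref{prop:track} for $c$ and $\eta/2$. Fix $\delta\le\delta_0$ such that $V^\delta\le v+\eps$ and the guide for $c$ has $\cD^c_R(Z)\le\iota$. Let $n$ be so large that $|c_n-c|_R<\min\{1,\iota/(3T)\}$. Take a Lipschitz $\hat c\in\cK$ close to $c_n$ on a large ball, and solve the closed-loop system with coefficients $\hat c$, this guide and parameters $R,\lambda,\eta/2$. If $\hat c$ is close enough to $c_n$, then \eqref{eq:change} has two consequences. By Proposition \ref{prop:track} for $c$, the solution is $\eta/2$-close to the guide. By Proposition \ref{prop:exact} for $c_n$, it is $\eta/2$-close to a pair admissible for $c_n$. Lemma \ref{lem:upper} now yields $v_n\le V^\delta+\eps\le v+2\eps$.
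\end{proof}

\section{Vanishing noise and sharpness of the conditions on \texorpdfstring{$\sigma$}{sigma}}\label{sec:sharp}

For $\gamma\in(0,1]$, add to \eqref{eq:SDE} the noise $\gamma\,\ud\widetilde W$, where $(W,\widetilde W)$ is a $(d'+d)$-dimensional Brownian motion. This is the perturbation used in \cite{BDP}. The generator becomes
\[
\cL^\gamma\psi=\langle b,\nabla\psi\rangle+\tfrac12\tr\big((\sigma\sigma^\top+\gamma^2\mathrm I_d)D^2\psi\big).
\]
The matrix $(\sigma,\gamma\mathrm I_d)$ satisfies Assumption \ref{ass:sde} whenever $\sigma$ does, so the perturbed game then has a value $u^\gamma$. The matrices $(\sigma,0)$ and $\sigma$ give the same scheme \eqref{eq:scheme}. Hence Theorem \ref{thm:main}(vi) shows that $u^\gamma\to v$ locally uniformly.

All lower bounds in this section come from the following lemma.

\begin{lemma}\label{lem:verif}
Let $(b,\sigma)\in\cK$, $r=0$ and $f=1$. Let $\psi\in C^2(\R^d)$ satisfy $\psi(0)=0$, $|\nabla\psi|\le1$, $\psi\le g(T,\cdot)$ and $\cL^\gamma\psi+h\ge m_0$. Then $\cJ_{0,0}(\xi,X,T)\ge m_0T$ for every admissible pair of the perturbed dynamics.
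\end{lemma}

\begin{proof}
In It\^o's formula for $\psi(X)$, the control contributes at least $-\nu^\xi_T$, jumps included. The stochastic integral is a martingale by \eqref{eq:moment}. Thus $G_T$ is at least $m_0T$ plus a centred random variable.
\end{proof}

For $d\ge2$ and $\kappa\in[0,1]$, write $x'=(x_1,x_2)$ and define
\[
\Theta_\kappa(x)=|x'|^{(\kappa-1)/2}(-x_2,x_1,0,\dots,0)^\top,
\]
with $\Theta_\kappa(x)=0$ if $x'=0$. As a function of $x'$, this field is homogeneous of degree $(1+\kappa)/2$ and smooth away from zero. It is therefore globally H\"older with that exponent. It is also orthogonal to $(x',0)$. For $b=0$, $\sigma=a_0\Theta_\kappa$ and $\psi(x)=\sqrt{|x'|^2+\eps^2}-\eps$, this gives
\begin{equation}\label{eq:tangent}
\cL^\gamma\psi(x)\ge\frac{a_0^2|x'|^{1+\kappa}+\gamma^2}{2\sqrt{|x'|^2+\eps^2}}\ge\frac{a_0^2|x'|^{1+\kappa}+\gamma^2}{2(|x'|+\eps)} .
\end{equation}

\begin{theorem}\label{thm:rate}
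Let Assumption \ref{ass:pay} hold and let $\kappa\in(0,1]$. Suppose that for all $t,x,z$, with $a=|x-z|$,
\begin{equation}\label{eq:holder}
|b(x)-b(z)|+|h(t,x)-h(t,z)|\le L(a^\kappa+a),\qquad|\sigma(x)-\sigma(z)|^2\le La(a^\kappa+a).
\end{equation}
Then there is $C>0$ such that
\[
\sup_{\RdT}|u^\gamma-v|\le C\gamma^{2\kappa/(1+\kappa)},\qquad\gamma\in(0,1].
\]
The exponent is optimal in every dimension, even with $\sigma=0$. For $d\ge2$ it is also optimal with $b=0$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:holder} implies Assumption \ref{ass:sde}. Mollifying $b$ and $\sigma$ makes them Lipschitz and preserves the bounds $L(a^\kappa+a)$ and $La(a^\kappa+a)$. By Theorem \ref{thm:main}(vi) we may assume that they are Lipschitz, provided that $C$ does not depend on their Lipschitz constants.

Put $\eps=\gamma^{2/(1+\kappa)}$, $A=(3L+d)\eps^\kappa$ and $\lambda=2A/\eps$, and take $\phi$ from \eqref{eq:phi}. Consider both games on one filtered space, and let $(\xi,X)$ be admissible in either of them. Let $(\xi',X')$ be the admissible pair in the other game with $\ud\xi'=\ud\xi-\lambda Y\,\ud s$, where $Y=X'-X$.

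We have $a^\kappa+a\le2\eps^\kappa(1+a/\eps)$ and $\gamma^2/\eps=\eps^\kappa$. As in \eqref{eq:3A}, the drift of $\phi(Y)$ is therefore at most
\[
\tfrac32L(|Y|^\kappa+|Y|)+\frac{d\gamma^2}{2\eps}-\lambda(|Y|-\eps)\le3A-\tfrac\lambda2|Y| .
\]
Hence $\E\big[|Y_\tau|+\frac\lambda2\int_t^\tau|Y_s|\,\ud s\big]\le\eps+3AT$ for every $\tau\in\cT_t$. Also $|h(s,X'_s)-h(s,X_s)|\le A+\frac\lambda2|Y_s|$. It follows that
\[
\cJ_{t,x}(\xi',X',\tau)-\cJ_{t,x}(\xi,X,\tau)\le AT+\E\Big[\bar f|Y_\tau|+\big(\bar f+\tfrac12\big)\lambda\int_t^\tau|Y_s|\,\ud s\Big]\le C\eps^\kappa .
\]
Take the supremum over $\tau$ and the infimum over $(\xi,X)$, and then exchange the two games. This proves the bound.

For optimality take $r=0$, $f=1$ and $h=0$. First let $b(x)=|x|^{\kappa-1}x$, $\sigma=0$, $g=|x|$ and $\psi=\phi$. Considering $|x|\ge\eps$ and $|x|\le\eps$ separately, we find
\[
\cL^\gamma\psi(x)\ge\frac{|x|^{1+\kappa}}{(|x|^2+\eps^2)^{1/2}}+\frac{\gamma^2\eps^2}{2(|x|^2+\eps^2)^{3/2}}\ge\frac{\eps^\kappa}6 .
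\]
Next let $d\ge2$, $b=0$, $\sigma=\Theta_\kappa$ and $g=|x'|$. Then \eqref{eq:tangent} gives $\cL^\gamma\psi\ge\eps^\kappa/4$. In both cases $u^\gamma(0,0)\ge T\eps^\kappa/6$ by Lemma \ref{lem:verif}. On the other hand $v(0,0)=0$, because $(\xi,X)=(0,0)$ is admissible in the unperturbed game.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
Take $r=0$ and $f=1$. We first construct a column $\sigma^0$ with the required modulus, payoffs $g,h$ and a constant $m_0>0$. The functions $\sigma^0$, $g$ and $h$ will vanish at $x=0$. For each $\gamma$ there will be a convex $\psi_\gamma$ with bounded Hessian that satisfies the hypotheses of Lemma \ref{lem:verif} for $(0,\sigma^0)$ and $m_0$.

Let $d\ge2$. Since \eqref{eq:threshold} fails, $\omega(a)/\sqrt a$ is bounded away from zero on $(0,1]$. So $\sigma^0=a_0\Theta_0$ has the required modulus for small $a_0>0$. Take $g=|x'|$ and $h=0$, and let $\psi_\gamma$ be the function in \eqref{eq:tangent} with $\eps=\gamma^2/a_0^2$. Then $\cL^\gamma\psi_\gamma\ge a_0^2/2=:m_0$.

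Let $d=1$. Put $\sigma^0(x)=\omega(|x|)$, which has modulus $\omega$ by subadditivity, and $m_0=\big(2\int_0^1\omega^{-2}\big)^{-1}>0$. Take $g=|x|$ and $h=m_0\min\{|x|,1\}$, and define
\[
\psi_\gamma''(x)=\frac{2m_0(1-|x|)^+}{\omega(|x|)^2+\gamma^2},\qquad\psi_\gamma(0)=\psi_\gamma'(0)=0 .
\]
Then $|\psi_\gamma'|\le1$ and $\cL^\gamma\psi_\gamma+h=m_0$.

In both cases let $\sigma=(\sigma^0,0)\in\R^{d\times(d+1)}$. The function $\sigma^0$ is uniformly continuous. Mollifying it and subtracting the value at zero gives Lipschitz functions $\sigma^0_n\to\sigma^0$, uniformly, with $\sigma^0_n(0)=0$. The games with matrices $(\sigma^0_n,0)$ have value zero at $(0,0)$, since $(\xi,X)=(0,0)$ is admissible. This is the first sequence.

Let $\cL^\gamma_n$ be the generator for $(\sigma^0_n,\gamma\mathrm I_d)$. By \eqref{eq:quadratic}, convexity of $\psi_\gamma$ and $h\ge0$,
\[
\cL^\gamma_n\psi_\gamma+h\ge\tfrac12(\cL^\gamma\psi_\gamma+h)-\tfrac12\sup|D^2\psi_\gamma|\,\sup|\sigma^0_n-\sigma^0|^2\ge\frac{m_0}4
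\]
for all $n\ge n(\gamma)$. By Lemma \ref{lem:verif}, the corresponding values at $(0,0)$ are at least $m_0T/4$. Taking $\gamma=1/j$ and $n=\max\{j,n(1/j)\}$ gives the second sequence.
\end{proof}

\begin{remark}
In these examples the vanishing-noise approximation itself fails. For the coefficient $\sigma^0$ we have $\underline v(0,0)=\overline v(0,0)=0$. Yet by Lemma \ref{lem:verif}, for every $\gamma>0$ and on every filtered space, each admissible pair of the perturbed dynamics costs at least $m_0T$ against $\tau=T$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Av} Y.~Averboukh. Approximate solutions of continuous-time stochastic games. arXiv:1602.04785.

\bibitem{BB} R.~Bafico and P.~Baldi. Small random perturbations of Peano phenomena. \emph{Stochastics}, 6:279--292, 1982.

\bibitem{BH} E.~Bayraktar and Y.-J.~Huang. On the multidimensional controller-and-stopper games. \emph{SIAM J. Control Optim.}, 51:1263--1297, 2013.

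\bibitem{BD1} A.~Bovo and T.~De Angelis. On the saddle point of a zero-sum stopper vs.\ singular-controller game. arXiv:2401.17719.

\bibitem{BD2} A.~Bovo and T.~De Angelis. Finite-time horizon, stopper vs.\ singular-controller games on the half-line. arXiv:2409.06049.

\bibitem{BDI} A.~Bovo, T.~De Angelis and E.~Issoglio. Variational inequalities on unbounded domains for zero-sum singular-controller vs.\ stopper games. arXiv:2203.06247.

\bibitem{BDP} A.~Bovo, T.~De Angelis and J.~Palczewski. Stopper vs.\ singular controller games with degenerate diffusions. arXiv:2312.00613.

\bibitem{BDP2} A.~Bovo, T.~De Angelis and J.~Palczewski. Zero-sum stopper vs.\ singular-controller games with constrained control directions. arXiv:2306.05113.

\bibitem{BM} A.~Bovo and A.~Milazzo. Global regularity of the value function in a stopper vs.\ singular-controller game. arXiv:2506.19129.

\bibitem{CG} A.~Cecchin and A.~Goffi. Convergence rates for the vanishing viscosity approximation of fully nonlinear, non-convex, second-order Hamilton--Jacobi equations. arXiv:2509.12144.

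\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem{Gi} I.~V.~Girsanov. An example of non-uniqueness of the solution of the stochastic equation of K.~It\^o. \emph{Theory Probab. Appl.}, 7:325--331, 1962.

\bibitem{HSZ} D.~Hern\'andez-Hern\'andez, R.~S.~Simon and M.~Zervos. A zero-sum game between a singular stochastic controller and a discretionary stopper. \emph{Ann. Appl. Probab.}, 25:46--80, 2015.

\bibitem{JM} J.~Jacod and J.~M\'emin. Weak and strong solutions of stochastic differential equations: existence and stability. In \emph{Stochastic Integrals}, Lecture Notes in Math.\ 851. Springer, 1981.

\bibitem{KS} N.~N.~Krasovskii and A.~I.~Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{KuS} A.~Kulik and M.~Scheutzow. Well-posedness, stability, and sensitivities for stochastic delay equations: a generalized coupling approach. arXiv:1808.06050.

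\bibitem{Pe} M.~Perninge. Feedback stopping rules in path-dependent controller-stopper games. arXiv:2607.22882.

\bibitem{Sw} J.~M.~Swart. A 2-dimensional SDE whose solutions are not unique. \emph{Electron. Commun. Probab.}, 6:67--71, 2001.

\bibitem{WY} S.~Watanabe and T.~Yamada. On the uniqueness of solutions of stochastic differential equations II. \emph{J. Math. Kyoto Univ.}, 11:553--563, 1971.

\bibitem{YW} T.~Yamada and S.~Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.}, 11:155--167, 1971.

\end{thebibliography}

\end{document}
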